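# Jointly Differentially Private Detection of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A record is a distance-based outlier if fewer than $k$ other records lie within distance $r$ of it. Private outlier analysis has largely settled for counting outliers, because a list of them exposes more than the records on it. In dimension $d$, one ordinary record can determine the status of exponentially many others. We show that the list can nevertheless be released. We construct a jointly differentially private mechanism that reports every outlier and reports no record with $k+s$ or more neighbors, where
$$s=\tilde O\big(\sqrt d+\sqrt k\,d^{1/4}\big)$$
for constant $\epsilon$. The radius is exact, and the records are arbitrary real vectors, with no assumption on precision, range or distribution. We prove that this slack is optimal in both $d$ and $k$, up to logarithmic factors. The upper bound follows from a more general theorem: for any neighborhood relation of finite VC dimension, all records can privately learn their numbers of neighbors, with small relative error and polylogarithmic additive error. The mechanism takes exponential time.

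## 1 Introduction

An analyst who looks for fraud or faulty measurements wants to know which records are anomalous. Okada, Fukuchi, Kakizaki and Sakuma [1], who initiated the differentially private study of distance-based outliers, regarded this goal as incompatible with privacy. They released the number of outliers instead.

There are two separate conflicts here. The first is that a record loses its privacy when it is named, which no mechanism can prevent. The second is that the list of outliers reveals the records that are *not* named. Put $k$ records at each of many mutually distant sites on a sphere of radius $r$. They are all outliers, and one more record at the center makes them all inliers. The number of sites is limited only by the kissing number $K_d=2^{\Theta(d)}$ [1]. A similar hub-and-spokes configuration has been used to attack private learning systems [2].

This paper determines the price of removing the second conflict. We allow either answer for records whose number of neighbors lies in $[k,k+s)$, and ask for the smallest possible slack $s$. Independent noise on the neighbor counts must grow with the square root of the number of borderline records that one record can touch. This number can be as large as the database, or exponential in $d$. The optimal slack turns out to be governed by the VC dimension of balls, which is linear in $d$.

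### 1.1 Related Works

Okada et al. [1] count outliers and select subspaces that contain many of them. Kearns et al. [3] study search in networks when only the untargeted population is protected. Asif et al. [4] define sensitive privacy in a similar spirit for distance-based anomalies. Their mechanisms answer a query about one record, and the privacy loss accumulates over nearby queries. We use joint differential privacy [5], which protects every record from the answers given to all the others. Aden-Ali et al. [6] use a closely related notion for graph projections.

Another approach is to publish a private approximation of the neighbor count at every location. Andoni et al. [7] do this with an approximate radius and an additive error polynomial in the database size. The closest result to ours is the relative-error query release of Ghazi et al. [8]. Its additive error is polynomial in the logarithms of the sizes of the domain and the query set. It therefore gives a detector for $b$-bit coordinates whose slack has a factor polynomial in $db$.

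Some dependence on the precision is unavoidable in that approach. A published rule that classifies every point of the real line solves the interior point problem, which is impossible under differential privacy on an infinite domain [9].

We evaluate the counts only at the records themselves. The queries are then as sensitive as the data. Privacy of queries has been studied for finite domains [10]. It has also been studied for prediction, where VC dimension suffices if the queries are random and are labeled by one concept from the class [11]. Our inputs are worst-case, every answer must be accurate, and each answer is a sum over all records.

We borrow several ideas:

- approximating a database by a small subsample [12];
- applying the exponential mechanism [13] to the labelings of a finite sample [14];
- hiding a record in a randomly chosen group [15];
- spending privacy only where a prediction is wrong [16].

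The lower bound adapts the combination of reconstruction and fingerprinting due to Bun, Ullman and Vadhan [17], using the correlation identity behind the fingerprinting lemma of [18].

### 1.2 Our Contribution

**Jointly private counting of neighbors.** Suppose that there are at most $N$ records and that neighborhoods have VC dimension at most $v$. We give each record an estimate of its neighbor count $a$ with error at most $\sqrt{a\Lambda}+\Lambda$, where $\Lambda=\sqrt v\,\epsilon^{-2}\operatorname{polylog}(N/\epsilon\delta)$ (Theorem 1). The domain may be infinite.

**Jointly private detection of outliers.** Thresholding these estimates gives a detector with slack $O(\Lambda+\sqrt{k\Lambda})$. Its list can be published while every record outside the slack and above the threshold retains differential privacy (Theorem 2). For constant $\epsilon$, we prove a lower bound in Euclidean space that matches up to logarithmic factors (Theorem 3). Thus $k\approx\sqrt d$ is the point at which the slack can become small relative to $k$.

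## 2 Differential Privacy

Let $N$ be a public bound on the number of records. A database is a family $X=(x_i)_{i\in I}$ of elements of a domain $\mathcal D$, with $I\subseteq\{1,\dots,N\}$. We write $X_{-i}$ for the database with record $i$ removed.

Two distributions $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

**Definition 1 (Joint Differential Privacy [5]).** Let $\mathcal A$ return one answer for each record. It is $(\epsilon,\delta)$-*jointly private* if, for all $X$ and $i\in I$, the vector of answers that $\mathcal A(X)$ gives to the records other than $i$ is $(\epsilon,\delta)$-close to $\mathcal A(X_{-i})$.

Applying the definition twice covers the replacement of a record. We use the following standard facts.

**Gaussian mechanism [19].** Let $\epsilon_0<1$, and let two vectors be at Euclidean distance at most $\Delta$. Adding independent Gaussian noise of standard deviation $\Delta\sqrt{2\ln(2/\delta_0)}/\epsilon_0$ to every coordinate makes them $(\epsilon_0,\delta_0)$-close.

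**Composition [20].** Suppose two $R$-step random processes have $(\epsilon_0,\delta_0)$-close next steps, given any common past. Then for every $\delta'>0$ the processes are
$$\big(\epsilon_0\sqrt{2R\ln(1/\delta')}+R\epsilon_0(e^{\epsilon_0}-1),\ R\delta_0+\delta'\big)\text{-close}.$$

**Bernstein's inequality.** Let $Z$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$, and let $0<\eta\le1$. With probability at least $1-2e^{-t}$,
$$|Z-\mu|\le\sqrt{2\mu t}+t\le\eta\mu+2t/\eta. \tag{1}$$

## 3 Problem Statement

### 3.1 Outlier Detection

For records in $\mathbb R^d$, let $deg_i$ be the number of $j\ne i$ with $\|x_i-x_j\|\le r$. Record $i$ is an outlier if $deg_i<k$ [21].

**Definition 2 (Slack).** A set of flagged records has *slack* $s$ if it contains every record with $deg_i<k$ and no record with $deg_i\ge k+s$.

### 3.2 Queries for Outlier Analysis

More generally, let each $y\in\mathcal D$ have a neighborhood $B(y)\subseteq\mathcal D$, which we call a ball. For $Y\subseteq I$, define
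$$a_i(Y)=|\{j\in Y:x_i\in B(x_j)\}|,\qquad a_i=a_i(I).$$
We assume that the balls have VC dimension at most $v\ge1$. By the Sauer–Shelah lemma, they cut out at most $(N+1)^v$ different subsets of any database.

For Euclidean balls, $a_i=deg_i+1$ and we can take $v=d+1$. For outliers in a coordinate subspace $S$, as in [1], we can take $v=|S|+1$.

### 3.3 Differential Privacy of Outlier Detection

**Scenario 1.** Each participant is told whether their record was flagged. Joint privacy protects every participant, including the outliers, even if all the others pool their answers.

**Scenario 2.** The flagged records are handed to an analyst in full. For every record with $deg_i\ge k+s$, we require this list to be close to the list produced without that record.

## 4 Jointly Private Count of Neighbors

Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Put $L=\lceil C\ln(N/\epsilon\delta)\rceil$, where $C$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $C$.

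**Theorem 1.** Let $\Lambda=56^2\sqrt v\,L^{22}/\epsilon^2$. There is an $(\epsilon,\delta)$-jointly private mechanism whose answers satisfy, on every database and with probability at least $1-\delta$,
$$|\hat a_i-a_i|\le\sqrt{a_i\Lambda}+\Lambda\qquad\text{for all }i\in I.$$

### 4.1 Difficulties in Existing Methods

A record plays two roles. As a *contributor*, it adds one to the counts in its ball. As a *query*, it is a location at which a count is required. This causes three difficulties.

First, there is no public finite set of hypotheses. We must select among subsets of the queries, and the available subsets depend on every query. Section 4.2 hides this dependence.

Second, a hypothesis learned from a sample is accurate only for most queries, and the exceptions could be precisely the outliers. Checking every query against its true count would expose any contributor whose ball contains many exceptions. Section 4.3 therefore raises the checking rate gradually. At each rate it sets aside the regions in which exceptions concentrate.

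Third, contributors touch very different numbers of queries. Section 4.4 separates them by this number and repeats the procedure on the queries that were set aside.

We use the parameters
$$\epsilon_0=\epsilon/L^4,\qquad\delta_0=e^{-L},\qquad\eta=L^{-5},\qquad G=\lceil L^2/\epsilon_0^2\rceil.$$
The mechanism maintains an upper bound $H$ on the counts that remain to be estimated. Given $H$, put
$$\gamma=\frac{\sqrt H\,v^{1/4}L^{10}}{\epsilon},\qquad M=H\sqrt v\,L^8,\qquad\lambda=\frac{2L}{\gamma},\qquad m=\frac{\gamma^2}{8HL}.$$
We only use values of $H$ with $56L\gamma\le H$. For these values,
$$1\le m\le H,\qquad\sqrt H\ge1/\epsilon,\qquad\lambda\sqrt{ML}=2\epsilon_0/\sqrt L. \tag{2}$$
For a vector $q$ and a set of indices $S$, we write $q(S)=\sum_{i\in S}q_i$.

### 4.2 Selection of Regions with the Exponential Mechanism

Let $Q\subseteq I$ be a set of queries, each with a real *tag* $t_i$. Fix an integer $J\ge1$. A *sketch* is a function
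$$f(x)=m\cdot|\{l:x\in B(y_l)\}|,$$
given by a list of at most $J$ points $y_l\in\mathcal D$. An *atom* is one of the following subsets of $\mathcal D\times\mathbb R$:

- a ball $B(y)\times\mathbb R$, which has length $vL$;
- a set $\{(x,t):f(x)\ge t\}$ or $\{(x,t):|f(x)-t|>4\gamma\}$ for a sketch $f$, which has length $JvL$.

A *region* $V$ is a finite, possibly empty, list of atoms. Its length $\operatorname{len}(V)$ is the sum of their lengths, and $V\cup V'$ denotes concatenation. These definitions do not depend on the database.

The *trace* of $V$ on $Q$ is the set of $i\in Q$ for which $(x_i,t_i)$ lies in an atom of $V$. In expressions such as $|V|$ and $q(V)$, we identify $V$ with this trace. The length of a trace is the least length of a region that produces it.

Summing $e^{-\operatorname{len}}$ over the distinct traces of atoms gives at most
$$(N+1)^ve^{-vL}+2\big((N+1)^v+1\big)^Je^{-JvL}\le\tfrac12 .$$
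Summing over lists then gives, on any set of tagged records,
$$\sum_{\text{traces }U}e^{-\operatorname{len}(U)}\le2. \tag{3}$$
It is convenient to rescale lengths as $\ell(V)=6G\operatorname{len}(V)/\eta^2$. The two kinds of atoms have rescaled lengths $\ell_0=6GvL/\eta^2$ and $\ell_1=J\ell_0$.

> **Algorithm 1: Select$(Q,t,q,\kappa,A)$**
>
> *Input:* tagged queries, probabilities $q_i\in(0,\frac12]$, and numbers $\kappa\in(0,\frac14]$ and $A\in[1,2]$.
>
> 1. (Sampling.) Draw independent bits $\xi_i$ with means $q_i$, for $i\in Q$.
> 2. (Selection.) Assign the queries independently and uniformly to groups $Q_1,\dots,Q_G$. Independently for each $g$, choose $U_g$ among the *distinct* traces on $Q_g$, with probability proportional to $e^{u(U_g)}$, where $u(U)=\xi(U)-A\kappa|U|-A\ell(U)/G$.
> 3. Return $U=\bigcup_gU_g$.

The first lemma protects a record as a contributor, and the second protects it as a query.

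**Lemma 1.** Let $q,q'\in(0,\frac12]^Q$ agree outside a set $S$ with $q(S)\le M$, and suppose $|\ln(q_i/q_i')|\le\lambda$ for all $i$. Then the corresponding vectors of independent bits are $(\epsilon_0,\delta_0)$-close.

*Proof.* The log-likelihood ratio is a sum of independent terms indexed by $S$. Term $i$ has magnitude at most $\lambda$ if $\xi_i=1$, and $O(q_i\lambda)$ otherwise. Under either distribution its second moment is therefore $O(q_i\lambda^2)$. The magnitude of its mean is a Kullback–Leibler divergence, which is at most the corresponding $\chi^2$-divergence, again $O(q_i\lambda^2)$.

By the variance form of Bernstein's inequality, the sum has magnitude $O(M\lambda^2+\lambda\sqrt{ML}+\lambda L)$, except with probability $\delta_0$. By (2) and $M\ge L$, this is at most $\epsilon_0$. ∎

**Lemma 2.** Fix the tags and bits, and fix a query $*\in Q$. In the selection step, $U\setminus\{*\}$ is $(\epsilon_0,\delta_0)$-close to the output on $Q\setminus\{*\}$.

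*Proof.* Condition on the groups of the other queries. Let $P_g$ be the law of $U_g$ without $*$. Let $P'_g$ be the law of $U_g\setminus\{*\}$ when $*$ joins group $g$.

Every trace on the enlarged group restricts to a trace on the original group. Every original trace has one or two extensions. These are at least as long as the original trace, and at least one has the same length. Since $|\xi_*-A\kappa|\le1$, their total weight is between $1/e$ and $1+e$ times the original weight. After normalization, $P'_g/P_g\le e(1+e)<11$.

The group of $*$ is uniform. Hence the likelihood ratio of the whole output is
$$\frac1G\sum_{g=1}^G\frac{P'_g(U_g)}{P_g(U_g)}.$$
Without $*$, the summands are independent, have mean one, and lie in $[0,11]$. By Hoeffding's inequality, the ratio lies in $[1-\epsilon_0/2,1+\epsilon_0/2]$ except with probability $2e^{-L^2/242}$. With $*$, this probability is at most $11$ times larger. Both probabilities are below $\delta_0$. ∎

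To describe the utility of Algorithm 1, define
$$c(V)=\kappa|V|+\ell(V),\qquad\Phi_A(V)=q(V)-A\,c(V),\qquad T(V)=q(V)+c(V).$$
Let $V_g$ be a shortest region whose trace on $Q_g$ is $U_g$.

**Lemma 3.** Except with probability $e^{-L}$, the following hold for all $g$ and all regions $V$:
$$\big|G\,q(V\cap Q_g)-q(V)\big|\le\eta T(V),\qquad\big|G\kappa|V\cap Q_g|-\kappa|V|\big|\le\eta T(V), \tag{4}$$
$$\Phi_A(V_g)+4\eta T(V_g)\ \ge\ \Phi_A(V)-3\eta T(V)-\eta\ell_0. \tag{5}$$

*Proof.* Fix $g$ and a nonempty trace $V$ on $Q$. The quantities $q(V\cap Q_g)$, $\kappa|V\cap Q_g|$ and $\xi(V\cap Q_g)$ are sums of independent $[0,1]$-valued variables. Their means are $q(V)/G$, $\kappa|V|/G$ and $q(V)/G$.

Apply (1) with $t=\operatorname{len}(V)+2L\le3\operatorname{len}(V)$, and take a union bound using (3). Except with probability $12Ge^{-2L}$, this gives (4) and also $|G\xi(V\cap Q_g)-q(V)|\le\eta T(V)$. The bounds only weaken for longer regions with the same trace, and they are trivial for an empty trace. Consequently,
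$$G\xi(V\cap Q_g)-AG\kappa|V\cap Q_g|-A\ell(V) \tag{6}$$
is within $3\eta T(V)$ of $\Phi_A(V)$.

A trace $U$ is selected with probability at most $e^{u(U)-\max u}$. By (3), except with probability $2Ge^{-2L}$, every group satisfies $u(U_g)\ge\max u-\operatorname{len}(U_g)-2L$. Thus $V_g$ maximizes (6) up to an error of
$$G\operatorname{len}(V_g)+2GL\le\eta T(V_g)+\eta\ell_0.$$
This proves (5). ∎

The error of one selection depends on the length of the selected region, which may far exceed the length of a ball. The next lemma allows us to shrink this error geometrically, until it is small enough to control every individual ball.

**Lemma 4.** Let $1\le A\le2-1/L$ and $E\ge\ell_0$. Suppose that $\Phi_A(V)\le E$ for all regions $V$. Run Algorithm 1 with multiplier $A'=A+1/(2L)$, and assume (4) and (5). Then, on the remaining queries $Q\setminus U$,
$$\Phi_{A+1/L}(V)\le E/2\qquad\text{for all regions }V.$$

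*Proof.* We evaluate $c$, $T$ and $\Phi$ on $Q$, and use bars for their values on $Q\setminus U$. The hypothesis gives
$$T(V)\le E+3c(V),\qquad\Phi_{A'}(V)\le E-c(V)/(2L).$$
Taking the empty region in (5), we obtain
$$\Big(\frac1{2L}-12\eta\Big)c(V_g)\le(1+5\eta)E.$$
Hence $T(V_g)=O(LE)$. By (4), also $\kappa|U|=O(LE)$.

Now apply (5) to $V\cup V_g$. Lengths are additive and $T$ is subadditive, so
$$q(V\setminus V_g)-A'\kappa|V\setminus V_g|-A'\ell(V)=\Phi_{A'}(V\cup V_g)-\Phi_{A'}(V_g)\le3\eta T(V)+O(\eta LE).$$
On $Q_g$, the set $V\setminus U$ coincides with $(V\cup V_g)\setminus V_g$. Apply (4) to both of these regions and average over $g$. This yields
$$\bar\Phi_{A'}(V)\le6\eta T(V)+O(\eta LE).$$
Finally, $T(V)\le E+3\bar c(V)+3\kappa|U|$. Therefore
$$\bar\Phi_{A'}(V)\le18\eta\,\bar c(V)+O(\eta LE)\le\frac{\bar c(V)}{2L}+\frac E2 .\qquad∎$$

### 4.3 Estimation with Abstention

The *load* of contributor $j$ is $|\{i\in Q:x_i\in B(x_j)\}|$. In this subsection we estimate $a_i(Y)$ for a set $Y$ of contributors with comparable loads. The public parameters $n$ and $W$ satisfy $1\le n\le N$ and $2M\le W\le4n$.

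Set $J=\lceil8Hn/(mW)\rceil$, and let $\kappa$ be the least integer power of two with $\kappa\ge\ell_1/(\eta n)$. Since $m\le H$ and $W\le4n$, we have $J\le16Hn/(mW)$. Also $\ell_0=O(vL^{21}/\epsilon^2)$ and $m=\sqrt vL^{19}/(8\epsilon^2)$. Hence
$$\ell_0\le\ell_1\le\eta\kappa n,\qquad\kappa W+\ell_0=O\Big(\frac{H\ell_0}{\eta m}\Big)=O(M/L). \tag{7}$$
In particular, $1/N\le\kappa\le1/4$. Write $z_+=\max\{z,0\}$, and define
$$\psi(z)=\operatorname{sign}(z)\min\{\lambda(|z|-\gamma)_+,\ \tfrac12\}.$$

> **Algorithm 2: Estimate$(Q,Y,n,W)$**
>
> 1. (Search.) Give each query the interval $[0,H]$. Repeat $L$ times:
>    - Let $t_i$ be the midpoint of its interval, and set $q_i=\kappa\exp\psi(a_i(Y)-t_i)$.
>    - Compute $U=\mathrm{Select}(Q,t,q,\kappa,1)$. Queries in $U$ keep the upper halves of their intervals, and the others keep the lower halves.
> 2. Let $h_i$ be the final midpoint, and put $e_i=|a_i(Y)-h_i|$.
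> 3. (Cleaning.) For $p=2\kappa,4\kappa,\dots,\frac12$:
>    - Set $q_i=p\exp(-\lambda(6\gamma-e_i)_+)$.
>    - For $\tau=0,\dots,L-1$, remove $\mathrm{Select}(Q,h,q,\kappa,1+\frac{2\tau+1}{2L})$ from $Q$.
> 4. (Checking.) Repeat $3L$ times: draw independent bits with the last probabilities $q_i$, and remove the queries whose bit is $1$.
> 5. The remaining queries receive $h_i$. The removed queries abstain.

The counts enter only through the sampling probabilities, and $\ln q_i$ is always a $\lambda$-Lipschitz function of $a_i(Y)$.

**Proposition 1.** Suppose that $|Q|\le n$, that $a_i(Y)\le H$ for all $i\in Q$, and that all loads in $Y$ lie in $[W/4,2W]$. Except with probability $O(L^2e^{-L})$:

1. at most $n/(2L)$ queries abstain;
2. every other query has $|h_i-a_i(Y)|\le6\gamma$;
3. whenever bits are drawn, $q(B(x_j))\le M$ for every $j\in Y$.

*Proof.* We assume the conclusions of Lemma 3 in all $O(L^2)$ calls.

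*An accurate sketch exists.* Counting incidences gives $|Y|\le4Hn/W$. Keep each member of $Y$ independently with probability $1/m$. With probability at least $1/2$, at most $J$ members are kept. By (1), except with probability $2Ne^{-L}$, the resulting function satisfies
$$|f(x_i)-a_i(Y)|\le\sqrt{2mHL}+mL\le\gamma\qquad\text{for all }i\in Q.$$
Fix a sketch $f$ with both properties. It is used only in the analysis.

*Search.* Consider one call, and put $\nu_i=q_i-\kappa$. The atom $F=\{f\ge t\}$ contains every query with $\nu_i>0$ and none with $\nu_i<0$. We have $\Phi_1(V)=\nu(V)-\ell(V)$ and $T(V)\le3\kappa n+\ell(V)$. By (4), (5) and (7),
$$\begin{aligned}
\nu(U)&\ge\frac1G\sum_g\big(\nu(V_g)-2\eta T(V_g)\big)\\
&\ge\frac1G\sum_g\big(\Phi_1(V_g)+4\eta T(V_g)\big)-18\eta\kappa n\\
&\ge\nu(F)-O(\eta\kappa n).
\end{aligned}$$
Every query contributes a nonnegative amount to $\nu(F)-\nu(U)$. A query with $|a_i(Y)-t_i|\ge2\gamma$ that moves in the wrong direction contributes at least $\kappa/3$. So there are $O(\eta n)$ such queries in each call.

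If this never happens to query $i$, then $a_i(Y)$ stays within $2\gamma$ of its interval. The final interval has length at most $1\le\gamma$. Thus $e_i\le3\gamma$ for all but $O(L\eta n)$ queries.

Throughout the search, $q(B(x_j))\le4\kappa W\le M$ for $j\in Y$, by (7).

*Cleaning.* We claim that after the iteration with rate $p$, the remaining queries satisfy
$$q(V)\le2c(V)+\ell_0\qquad\text{for all regions }V. \tag{8}$$
At the start of the iteration, $\Phi_1(V)\le N$. Apply Lemma 4 $L$ times, starting from $E=\max\{N,\ell_0\}$ and replacing $E$ by $\max\{E/2,\ell_0\}$ each time. The result is $\Phi_2(V)\le\ell_0$, which is (8).

At rate $p=\kappa$, inequality (8) holds before any query is removed, because $q_i\le\kappa$. Each iteration doubles the rate, and removing queries cannot increase $q(V)$ or $|V|$. Therefore, at *every* sampling in lines 3 and 4,
$$q(V)\le4\kappa|V|_0+4\ell(V)+2\ell_0, \tag{9}$$
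where $|V|_0$ is the size of the trace on the original $Q$. For the ball of $j\in Y$, the right side is at most $8\kappa W+6\ell_0\le M$. This proves claim 3.

*Few queries are removed.* Let $F'=\{|f-t|>4\gamma\}$, with tags $t_i=h_i$. Every query in $F'$ has $e_i>3\gamma$, so $|F'|_0=O(L\eta n)$. Every query outside $F'$ has $e_i\le5\gamma$, and hence $q_i\le e^{-2L}$. Applying (9) to $F'$ and using (7), we find that $q(Q)=O(L\eta\kappa n)$ throughout the cleaning.

In each cleaning call, (5) with the empty region gives $c(V_g)\le2q(Q)+\ell_0$. By (4), the call removes $O(L\eta n)$ queries. There are at most $L^2$ calls, so together they remove $O(L^3\eta n)=O(n/L^2)$ queries.

*Checking.* A query with $e_i\ge6\gamma$ has $q_i=1/2$. All such queries are removed, except with probability $N2^{-3L}$. This proves claim 2. No query outside $F'$ is removed in line 4, except with probability $3LNe^{-2L}$. The total number of abstentions is therefore $O(n/L^2)\le n/(2L)$, which proves claim 1. ∎

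### 4.4 The Complete Mechanism

All Gaussian noise below is calibrated to $(\epsilon_0,\delta_0)$.

> **Algorithm 3: Count of neighbors**
>
> Set $P=I$ and $H=N$. While $56L\gamma\le H$, do the following.
>
> 1. Set $Q=P$, and set $b_i=0$ for $i\in P$.
> 2. For $n=N,N/2,N/4,\dots$, as long as $n\ge1$:
>    - (a) For each $j\in I$, compute its load on $Q$ and add Gaussian noise for sensitivity $\sqrt H$.
>    - (b) Let $Y_0$ contain the contributors with noisy load at most $M$. For $W=2M,4M,\dots$ with $W\le4n$, let $Y_W$ contain those with noisy load in $(W/2,W]$.
>    - (c) For $i\in Q$, estimate $a_i(Y_0)$ by adding Gaussian noise for sensitivity $\sqrt{2M}$.
>    - (d) For each $W$, run $\mathrm{Estimate}(Q,Y_W,n,W)$ on a separate copy of $Q$.
>    - (e) Each query that did not abstain in any of these runs sets $b_i$ to the sum of its estimates and leaves $Q$.
> 3. Each $i\in P$ with $b_i\ge3H/8$ receives $\hat a_i=b_i$ and leaves $P$.
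> 4. Halve $H$ and update the parameters.
>
> All records still in $P$ receive $\hat a_i=0$.

*Proof of Theorem 1.* A *step* is one addition of a Gaussian vector, one sampling of bits, or one selection. The schedule of steps does not depend on the data, and it has $R=O(L^5)$ steps.

*Accuracy.* We prove by induction that $a_i\le H$ on $P$ and that $|Q|\le n$. All the events used below hold together except with probability $O(L^5e^{-L})\le\delta/10$.

The noise in (a) has magnitude $O(L\sqrt H/\epsilon_0)\le M/4$, by (2). Hence the sets in (b) partition $I$. The loads in $Y_0$ are at most $2M$, and those in $Y_W$ lie in $[W/4,2W]$. The noise in (c) has magnitude $O(L\sqrt M/\epsilon_0)\le\gamma$.

Proposition 1 applies to each of the at most $L$ runs in (d). So at most $n/2$ queries stay in $Q$, and $Q$ is empty at the end of line 2. Every $i\in P$ then has
$$|b_i-a_i|\le7L\gamma=\sqrt{H\Lambda}/8\le H/8.$$
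A record that leaves $P$ has $a_i\ge H/4$, so its error is at most $\sqrt{a_i\Lambda}$. A record that stays has $a_i\le H/2$, which continues the induction. When the outer loop ends, $H<\Lambda$, so the answer $0$ has error at most $\Lambda$.

*Privacy.* Fix a record $*$. Regard each step as sending a message to each participating record: its noisy number, its bit, or its membership in the selected set. A record's tags, its memberships in $P$, $Q$ and the sets $Y_0,Y_W$, and its final answer are functions of its own messages. Call the messages to $*$ *hidden* and all other messages *visible*.

Fix a past of the run on $X$. Compare the next visible messages with those of the run on $X_{-*}$ having the same visible past.

- In (a), the loads differ only if $*\in Q$. Then at most $a_*$ loads differ, each by one. The two laws are $(\epsilon_0,\delta_0)$-close provided that $a_*\le H$.
- In (c), the counts differ only if $*\in Y_0$. The laws are $(\epsilon_0,\delta_0)$-close provided that the load of $*$ is at most $2M$.
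- In a sampling for $Y_W$, the probabilities differ only if $*\in Y_W$, and only on $B(x_*)$. Lemma 1 applies provided that $q(B(x_*))\le M$.
- In a selection, the laws coincide if $*$ does not participate. Otherwise Lemma 2 applies.

Each proviso is determined by $X$ and the past. By the accuracy argument and claim 3 of Proposition 1, all the provisos hold in the run on $X$, except with probability $\delta/10$.

Generate each step of that run by drawing the visible messages first, and then drawing the hidden message from its conditional law. Define two further processes that use the same conditional law for the hidden message. Process 0 always draws the visible messages as the run on $X_{-*}$ would. Process 1 draws them as the run on $X$ would, unless the relevant proviso fails, in which case it follows process 0 for that step.

Given any common past, the next steps of these processes are $(\epsilon_0,\delta_0)$-close. Composition with $\delta'=e^{-L}$ shows that the processes are $(\epsilon,\delta/10)$-close, since
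$$\epsilon_0\sqrt{2RL}+2R\epsilon_0^2=O(\epsilon/L).$$
The visible part of process 0 is exactly the run on $X_{-*}$. Process 1 is within total variation distance $\delta/10$ of the run on $X$. The visible messages of the two actual runs are therefore $(\epsilon,\delta)$-close, and so are the answers derived from them. ∎

## 5 Jointly Private Detection of Outliers

### 5.1 Detection and Publication

**Theorem 2.** Let $\Lambda$ be as in Theorem 1 with $v=d+1$, and let $s=4\sqrt{k\Lambda}+4\Lambda$. There is an $(\epsilon,\delta)$-jointly private detector that has slack $s$ with probability at least $1-\delta$ on every database in $\mathbb R^d$.

Moreover, if $deg_i\ge k+s$, then the lists of flagged records on $X$ and $X_{-i}$, including their coordinates, are $(\epsilon,4\delta)$-close.

*Proof.* Flag record $i$ if $\hat a_i\le k+\sqrt{k\Lambda}+\Lambda$. Joint privacy follows from Theorem 1.

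Suppose that all the estimates are accurate. An outlier has $a_i\le k$, so it is flagged. A flagged record satisfies
$$a_i-\sqrt{a_i\Lambda}\le k+\sqrt{k\Lambda}+2\Lambda.$$
Completing the square gives $\sqrt{a_i}\le\sqrt k+2\sqrt\Lambda$. Hence $deg_i=a_i-1<k+s$.

If $deg_i\ge k+s$, then record $i$ is flagged with probability at most $\delta$. Outside this event, the list is determined by the other records and their flags. This changes the additive privacy parameter to at most $(1+e^\epsilon)\delta\le4\delta$. ∎

### 5.2 Lower Bound on the Slack

**Theorem 3.** There is an absolute constant $c_0>0$ with the following property. Let $d$ be sufficiently large, $1\le k\le2^{c_0d}$, $N\ge(kd)^3$ and $\delta\le1/N$. If a $(1,\delta)$-jointly private detector has slack $s$ with probability at least $0.99$ on every database in $\mathbb R^d$, then
$$s\ge c_0\,\frac{\sqrt d+\sqrt k\,d^{1/4}}{\ln(kd)}.$$

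For the proof we use a standard fingerprinting calculation [18], which we include for completeness.

**Lemma 5.** Draw independent biases $p_1,\dots,p_D\in(-1,1)$. Given the biases, let each of $t$ records contain independent signs $z_{lj}$ with means $p_j$. Let $f\in[-1,1]^D$ be an output whose law is $(1,\delta)$-close to its law when any one of these records is removed. Put $\mu_j(p)=\mathbb E[f_j\mid p_j=p]$. Then
$$\sum_{j=1}^D\mathbb E\big[(1-p_j^2)\mu_j'(p_j)\big]\le t\Big(\frac e2\sqrt D+2D\delta\Big).$$

*Proof.* Put $Z_l=\sum_jf_j(z_{lj}-p_j)$. Differentiating $\prod_l(1+p_jz_{lj})/2$ in $p_j$ shows that the left side equals $\sum_l\mathbb EZ_l$.

Define $Z'_l$ in the same way, using the output without record $l$. Given the biases, that output is independent of the signs of record $l$. Hence $\mathbb EZ_l'=0$ and $\mathbb E(Z'_l)^2\le D$, so $\mathbb E(Z'_l)_+\le\sqrt D/2$. Since $|Z_l|\le2D$, closeness gives $\mathbb EZ_l\le e\,\mathbb E(Z'_l)_++2D\delta$. ∎

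*Proof of Theorem 3.* We may assume that $r=1$ and, by rounding up, that $s$ is a positive integer. Let $D=\lfloor d/4\rfloor$. We choose integers $t\ge1$ and $0\le b\le\log_2k$ later. The database has three kinds of records:

- for each $u\in\{0,1\}^b$, a group of $t$ *users*, each holding signs $z\in\{\pm1\}^D$;
- $k$ *padding records*, numbered $1,\dots,k$;
- a *probe* $(j,w,\theta,o)$ for each $1\le j\le D$, $w\in\{0,1\}^b$, $0\le\theta\le b$ and $0\le o\le k$.

We want a probe to be adjacent to a user exactly when $z_j=1$ and $\langle u,w\rangle\ge\theta$. We want it to be adjacent to padding record $l$ exactly when $l\le o$, and to no other probe.

*Geometric realization.* The two adjacency conditions say, respectively, that
$$\langle u,w\rangle-\theta+\tfrac12-\tfrac{b+1}2(1-z_j)\qquad\text{and}\qquad o-l+\tfrac12$$
are positive. Neither expression is ever zero. Each has the form $\langle\phi,\chi\rangle$, where $\phi$ depends only on the user or padding record, and $\chi=(\mathbf e_j,w,\theta,o,1)$ depends only on the probe. For small $c_0$, these vectors have dimension at most $d/2$.

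There are at most $2Dk^3$ probes, and $\mathbb R^{\lfloor d/2\rfloor}$ contains $2^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/4$. For small $c_0$, we can assign a different such vector $\omega$ to each probe. Place the probes and the other records, respectively, at
$$\big(\alpha\chi,\ \sqrt{1-\alpha^2\|\chi\|^2}\,\omega\big)\qquad\text{and}\qquad(\beta\phi,\ 0).$$
For small $\alpha>0$, the probes are at mutual distance greater than $1$. The squared distance from a probe to another record is $1-2\alpha\beta\langle\phi,\chi\rangle+\beta^2\|\phi\|^2$. A sufficiently small $\beta>0$ therefore realizes the desired adjacencies for all possible signs at once.

In particular, the probes do not depend on the signs. By joint privacy, Lemma 5 applies to any function of the probes' flags with values in $[-1,1]^D$. In both cases below the database has at most $N$ records.

*Case 1: $k\ge\lfloor\sqrt D/10\rfloor$.* Take $t=\lfloor\sqrt D/10\rfloor$, and let $b$ be maximal with $2^bt\le k$. Let $n_{uj}$ be the number of users in group $u$ with $z_j=1$. The degree of a probe is
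$$o+S_{jw\theta},\qquad\text{where }S_{jw\theta}=\sum_{u:\langle u,w\rangle\ge\theta}n_{uj}\le k.$$
Let $o^*$ be the first $o$ for which this probe is not flagged, with $o^*=k+1$ if there is none. When the detector succeeds, $k-o^*$ estimates $S_{jw\theta}$ within $s$.

For integers $0\le y\le b$,
$$(-1)^y=1+2\sum_{\theta=1}^b(-1)^\theta\,\mathbf 1[y\ge\theta].$$
We can therefore estimate each coefficient $\sum_u(-1)^{\langle u,w\rangle}n_{uj}$ within $(2b+1)s$. Inverting the Hadamard transform and using Parseval's identity gives estimates with
$$\sum_u(\hat n_{uj}-n_{uj})^2\le(2b+1)^2s^2.$$
Let $f_{uj}$ be $2\hat n_{uj}/t-1$, clipped to $[-1,1]$, and let $\bar z_{uj}=2n_{uj}/t-1$. Allowing for failure of the detector, the average over $u,j$ of $\mathbb E|f_{uj}-\bar z_{uj}|$ is at most
$$\frac{2(2b+1)s}{t\,2^{b/2}}+0.02. \tag{10}$$

Now give every group and coordinate an independent bias, uniform on $(-1,1)$. For each group and coordinate, integration by parts yields
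$$\mathbb E[(1-p^2)\mu'(p)]=2\,\mathbb E[pf]\ge\tfrac23-2\,\mathbb E|f-\bar z|.$$
For each group, the right side of Lemma 5 is at most $0.15D$. So (10) is at least $1/4$. Since $t2^{b/2}\ge\sqrt{tk/2}$, we obtain $s=\Omega(\sqrt{tk}/(b+1))$. This proves the claim, because $k\ge t=\Omega(\sqrt d)$.

*Case 2: $k<\lfloor\sqrt D/10\rfloor$.* It suffices to show that $s=\Omega(\sqrt d/\ln d)$, so assume that $s\le\sqrt d$. Take $b=0$ and $t=s+1$. Consider the probes with $o=k-1$. Put $f_j=-1$ if the $j$th of them is flagged, and $f_j=1$ otherwise. If all users have the same sign in coordinate $j$ and the detector succeeds, then $f_j$ equals that sign.

Draw each bias with density proportional to $1/(1-p^2)$ on $[-p_0,p_0]$, where $p_0=1-1/(10t)$. The normalizing constant is at most $\ln(20t)$. At either endpoint, all $t$ signs agree with the bias with probability at least $0.95$. Hence $\mu_j(p_0)-\mu_j(-p_0)\ge1$. Lemma 5 gives
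$$\frac D{\ln(20t)}\le2t\sqrt D,$$
and the claim follows. ∎

## 6 Conclusion

Distance-based outliers can be identified at the exact radius without exposing the records that are clearly inliers. For constant $\epsilon$, inverse-polynomial $\delta$, and databases of polynomial size in the range of Theorem 3, the optimal slack under joint privacy is
$$\tilde\Theta\big(\sqrt d+\sqrt k\,d^{1/4}\big).$$
It depends neither on the kissing number nor on the precision of the coordinates.

The result is information-theoretic, and we report no experiments. Algorithm 1 ranges over exponentially many traces, and we have not optimized the powers of $L$. We also have not determined the optimal dependence on $\epsilon$. The main remaining question is whether slack polynomial in $d$ and $\log N$, for fixed $k$, can be attained in time polynomial in $d$ and $N$.
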